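\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\dist}{\mathit{dist}}
\newcommand{\Gain}{\mathit{Gain}}
\newcommand{\Loss}{\mathit{Loss}}
\newcommand{\ba}{\bar\alpha}

\begin{document}

\title{Disconnected Equilibria in Network Creation Games:\\
Penalties versus Coalition Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the penalized network creation game (PCG) of Brandes, Hoefer and Nick, $n$
players buy edges at price $\alpha$ and pay the sum of their distances, where
an unreachable player counts $\beta$. The Constant Penalty Conjecture asserts
that above a constant value of $\beta$ every equilibrium is connected or
empty. We determine how much coordination this requires. Consider equilibria
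that resist coalitions of up to $k$ players, and for $\alpha\ge2$ let
$\Lambda=\min\{\sqrt{\log\alpha},\log\alpha/\log k\}$. Non-empty disconnected
equilibria do not exist for $\beta>200\cdot4^\Lambda$. If $\Lambda$ is at
least an absolute constant $C$ and $n\ge\alpha^2$, they exist for all
$1<\beta\le2^{\Lambda/C}$. Hence the conjecture fails for Nash equilibria, and
it holds if and only if coalitions of size $n^{\Omega(1)}$ can form. For
strong equilibria $\beta\ge4$ suffices. We also obtain the worst price of
anarchy over games with at most $n$ players for every $k\le n$. It is
$\Theta(n/k)$ in the PCG. Without the empty network, and likewise in the
classical game with infinite penalty, it is
$2^{\Theta(\min\{\sqrt{\log n},\,\log n/\log k\})}$ up to constant factors.
\end{abstract}

\section{Introduction}

Many large networks are built by participants who each decide on their own
links. A basic question is whether such participants end up in one network at
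all. The network creation game (NCG) of Fabrikant et al.~\cite{Fabri03}
answers it by assumption. Every player buys incident edges at price $\alpha$
and pays the sum of his distances to the others, so disconnection is
infinitely expensive.

Research on the NCG has concentrated on the price of anarchy. Following Albers
et al.~\cite{Albers06}, Demaine et al.~\cite{Demaine12} proved an upper bound
of $2^{O(\sqrt{\log n})}$ for $n$ players. Recently, Alimi et
al.~\cite{Alimi26} showed that it is not constant, with a lower bound of
$\Omega(\sqrt{\log n/\log\log n})$. For strong equilibria, which resist all
coalitions, it lies between $3/2$ and $2$~\cite{Andelman09,Janus17}.
Coalitions of limited size were studied for the bilateral game
in~\cite{Friedrich23}.

Brandes, Hoefer and Nick~\cite{Brandes08} made connectivity an outcome of the
game. In their \emph{penalized game} (PCG) an unreachable player costs a
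finite amount $\beta$. The empty network is a Nash equilibrium whenever
$\alpha\ge\beta-1$, but they found no other disconnected equilibrium for
$\beta>3$. Their \emph{Constant Penalty Conjecture} states that above some
constant penalty there is none. They posed it for Nash and for strong
equilibria. They also showed that the price of anarchy can be $\Theta(n)$ for
Nash equilibria and is at most $4$ for strong equilibria.

In this paper we settle the conjecture at both ends and for all coalition
sizes in between. Theorem~\ref{theo:main} in Section~\ref{sect:dis} shows
that, with coalitions of up to $k$ players, the largest penalty that admits a
non-empty disconnected equilibrium is
\[
2^{\Theta(\Lambda)},\qquad
\Lambda=\min\Big\{\sqrt{\log\alpha},\ \frac{\log\alpha}{\log k}\Big\},
\]
provided $\Lambda$ exceeds a constant and there are at least $\alpha^2$
players. Thus no constant penalty prevents fragmentation, even if $n^{o(1)}$
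players can act together, whereas coalitions of size $n^\epsilon$ make a
constant penalty sufficient. With enough players our equilibria can have any
number of large components. They remain stable if coalitions may use side
payments.

Section~\ref{sect:PoA} turns this into bounds on the price of anarchy for
every $k$. They are tight up to a constant factor for the PCG, and up to a
constant in the exponent for the NCG. For $k=1$ the latter raises the lower
bound of~\cite{Alimi26} to $2^{\Omega(\sqrt{\log n})}$.
Section~\ref{sect:SE} proves the conjecture for strong equilibria with the
constant $4$, and Section~\ref{sect:conclude} lists open problems.

The closest earlier construction is that of Alimi et al.~\cite{Alimi26}, whose
theorems concern unilateral deviations without penalties. Their players
receive about half of their edges from others, which makes their networks
natural candidates against the conjecture for $k=1$ and $\beta$ up to about
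the diameter. We use a different construction, which has exponentially larger
distances and controls coalitions. The idea that labels with $O(\log\Delta)$
symbols can enforce distance $\Delta$ appears in the distance-uniform graphs
of Lavrov, Loh and Messegu\'e~\cite{Lavrov17}. Schlegel~\cite{Schlegel26} used
those graphs, with a division into buying and non-buying players, for the
max-distance game. Our upper bound extends the ball-growing argument
of~\cite{Demaine12} to coalitions. For $k=1$ it is essentially a consequence
of~\cite{Brandes08,Demaine12}.

\section{The Model and Initial Results}
\label{sect:model}

There are $n$ players. In a state $s$ player $v$ buys edges to a set $s_v$ of
other players, which yields an undirected graph. His cost is
\[
c_v(s)=\alpha|s_v|+\sum_{w\ne v}\dist(v,w),
\]
where $\alpha>0$, and $\dist(v,w)=\beta>1$ if $v$ and $w$ are in different
components. The NCG is the case $\beta=\infty$. A state is a \emph{$k$-strong
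equilibrium} ($k$-SE) if no coalition of at most $k$ players has a joint
deviation that strictly decreases the cost of each
member~\cite{Andelman09}. The case $k=1$ is a \emph{Nash equilibrium} (NE),
and $k=n$ is a \emph{strong equilibrium} (SE). The social cost is
$\sum_vc_v(s)$.

We write $D(v)$ for the sum of the distances from $v$ within his component.
Logarithms are binary, $[m]=\{1,\dots,m\}$, and
\[
\Lambda(\alpha,k)=\min\{\sqrt{\log\alpha},\ \log\alpha/\log k\},
\]
where the second term is infinite for $k=1$. We use the following known facts.
\begin{itemize}
\item[(F1)] Each component of a NE is a NE of the NCG on its players. A
  disconnected NE has $\beta\le\alpha+1$, and for $\beta>2$ none of its
  non-singleton components is a tree~\cite{Brandes08}.
\item[(F2)] For $\alpha>2n$ every NE of the NCG is a tree~\cite{Dippel24}. A
  tree NE of the NCG costs at most five times the optimum~\cite{Fabri03}.
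\item[(F3)] A NE of the NCG has social cost at most $2\alpha n+n^2+nD(v)$ for
  every player $v$~\cite{Albers06}.
\end{itemize}
We first bound the distances inside a component.

\begin{lemma}
\label{lem:upper}
In a $k$-SE consider a component with $N$ players, and let
$\mu=\min_vD(v)/N$, taken over this component. If $2\le\alpha\le2N$, then
$\mu\le192\cdot4^{\Lambda(\alpha,k)}+5$.
\end{lemma}

\begin{proof}
All vertices below belong to the component. Every $u$ can buy an edge to a
minimizer of $D$, so $D(u)\le\mu N+N+\alpha\le\mu N+3N$.

Split a non-empty set $T$ into at most $k$ parts of size at most
$\lceil|T|/k\rceil$, and choose a leader in each. Let every leader buy edges to
the rest of his part and to one common vertex. He is then within distance $3$
of all of $T$. Some leader does not profit, so
$\mu N\le\alpha\lceil|T|/k\rceil+3N+\sum_w\dist(T,w)$. Thus for every $u$
\begin{equation}
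\label{eq:set}
\sum_w\big(\dist(u,w)-\dist(T,w)\big)\le8N+\alpha|T|/k.
\end{equation}

Let $b(r)$ be the minimum size of a ball of radius $r$, and suppose $r\ge32$
and $\mu>6r+5$. The ball $B$ of radius $3r$ around any $u$ has at most $N/2$
vertices. Otherwise, a vertex at distance at least $6r+6$ from $u$ would save
more than $5N/2>\alpha$ by an edge to $u$. Let $T\ni u$ be a maximal subset of
$B$ with pairwise distances above $2r$. Every $w\notin B$ has
$\dist(T,w)\le\dist(u,w)-r$, so (\ref{eq:set}) gives $|T|\ge krN/(4\alpha)$.
The balls of radius $r$ around the vertices of $T$ are disjoint, hence
\[
b(4r)\ge\frac{krN}{4\alpha}\,b(r).
\]
For $r=32\cdot4^j$ the factor is $k4^{j+1}\cdot2N/\alpha$. If the lemma fails,
we can apply this for $j=0,\dots,J-1$ with $J=\lfloor\Lambda\rfloor+1$. As
$2N/\alpha\ge1$, we get $N\ge k^J2^{J^2}\cdot2N/\alpha$. So
$k^J2^{J^2}<\alpha$, which contradicts $J>\Lambda$.
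\end{proof}

\section{Disconnected Equilibria}
\label{sect:dis}

The following theorem is our main result.

\begin{theorem}
\label{theo:main}
There is an absolute constant $C$ such that the following holds for all
$\alpha\ge2$ and $k\ge1$, with $\Lambda=\Lambda(\alpha,k)$.
\begin{enumerate}
\item[(1)] If $\beta>200\cdot4^\Lambda$, every $k$-SE is connected or empty.
\item[(2)] If $\Lambda\ge C$, $1<\beta\le2^{\Lambda/C}$ and $n\ge\alpha^2$,
  there is a non-empty disconnected $k$-SE.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a non-empty disconnected $k$-SE with $\beta>2$ and a component with $N>1$
players. By (F1) and (F2) we have $\alpha\le2N$. An outside player does not
profit from an edge to a minimizer of $D$, so $\beta N\le\alpha+N+\mu N$.
Lemma~\ref{lem:upper} yields (1). Part (2) follows from
Theorem~\ref{theo:constr} below.
\end{proof}

\begin{corollary}
Let $1\le k(n)\le n$. The Constant Penalty Conjecture holds for the $k(n)$-SE
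of games with $n$ players if and only if there is $\epsilon>0$ with
$k(n)\ge n^\epsilon$ for all large $n$.
\end{corollary}

\begin{proof}
A non-empty disconnected NE with $\beta>3$ has $2<\alpha\le2n$ by (F1) and
(F2). If $\epsilon$ exists, then $\Lambda(2n,k(n))$ is bounded and (1) applies.
Otherwise $\Lambda(\sqrt n,k(n))$ is unbounded, and (2) applies with
$\alpha=\sqrt n$.
\end{proof}

\begin{theorem}
\label{theo:constr}
There is an absolute constant $C$ such that for $\Lambda=\Lambda(\alpha,k)\ge C$
there are an integer $\Delta\ge\max\{8,2^{\Lambda/C}\}$ and a connected state
$G$ with $N$ players, $\alpha\le N<\alpha^2$, with these properties.
\begin{enumerate}
\item[(a)] Every player has distance at least $\Delta-1$ to at least $N/2$
  players.
\item[(b)] For $1<\beta\le\Delta$ every disjoint union of copies of $G$ and
  isolated players is a $k$-SE. The state $G$ alone is a $k$-SE for every
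  $\beta$, including $\beta=\infty$.
\end{enumerate}
In (b) no coalition of at most $k$ players can even decrease the sum of its
costs.
\end{theorem}

The rest of this section proves Theorem~\ref{theo:constr}. For $\beta>2$ every
non-isolated player of a disconnected NE must receive an edge from somebody
else~\cite{Brandes08}. So every player must be worth an edge, although no
small group may profit from further edges.

The players of $G$ are \emph{hubs}, who buy nothing, and \emph{clients}. Almost
all players are \emph{heavy} clients, and they come in $m$ colors. The hubs
come in $m$ \emph{slices}. A client needs a hub of slice $i$ to reach color $i$
quickly. That hub leaves a small gap, which is filled by the hubs of the
neighboring clients. This makes the edges between clients indispensable, and it
ties each client to one particular hub per slice. The few remaining clients are
tied in the same way, and they form the paths that give the hubs their intended
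distances.

\subsection{Hubs and Locks}

Let $\Delta=\lceil2^{\Lambda/C}\rceil+7$ and
$X=\max\{X_0,k,\Delta,\lceil\log\alpha\rceil\}$. The integer $X_0$ is an
absolute constant, large enough for the numerical inequalities below. Neither
$X_0$ nor the constants in $O(\cdot)$ depend on $C$. For large $C$ we have
$\log X\le(\log\alpha)/\Lambda$ and $\log\Delta\le4\Lambda/C$, so
\begin{equation}
\label{eq:alpha}
\alpha\ge X^{(C/4)\log\Delta}.
\end{equation}
Choose primes $p\in[X^3,2X^3]$ and $U\in[X^{58},2X^{58}]$, and set
\[
d=p-1,\qquad q=p^2,\qquad m=X^{51}.
\]
The elements of $\mathbb F_p^2$ are \emph{positions}, and those of
$\mathbb F_U^2$ are \emph{offsets}. Let $Q\subset\mathbb F_p^2$ and
$P\subset\mathbb F_U^2$ be the parabolas $\{(x,x^2):x\ne0\}$. We use the
classical Sidon properties of these sets, which follow by solving a linear or
quadratic equation.
\begin{itemize}
\item[(S)] $Q\cap-Q=\emptyset$. Two different translates of $Q$ share at most
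  one point. A translate of $Q$ and a translate of $-Q$ share at most two
  points. The same holds for $P$.
\end{itemize}
Let $Z=\{0\}\cup Q\cup-Q$. The \emph{group} $\gamma(a)\in[X]$ of a position $a$
is its first coordinate, taken in $\{0,\dots,p-1\}$, modulo $X$. Every
translate of $Q$ contains at least $X^2-1$ positions of each group.

\paragraph{Terminals and sites.}
A \emph{block} is a triple $(i,u,j)\in[m]\times\mathbb F_U^2\times[U]$. It has
color $i$ and offset $u$. Every block has one \emph{terminal} for each slice in
$[m]$ and each position, so there are $X^{O(1)}$ terminals. Let
$\omega_j=\max\{1,(3/2)^{j-3}\}$. A \emph{site} is a non-empty list
$((\tau_1,b_1),\dots,(\tau_r,b_r))$ of terminals $\tau_j$ and integer
\emph{charges} $b_j$ with
\[
1\le b_j\le\Delta-2\qquad\mbox{and}\qquad\sum_j\omega_jb_j\le2\Delta.
\]
Its length is at most $\ell=3+\log_{3/2}(2\Delta)$. Hence there are only
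$X^{O(\log\Delta)}$ sites.

\paragraph{Names and words.}
A \emph{tag} is a site or a pair in $[m]\times[U]$. A \emph{name} is a triple of
a tag, a position called its \emph{pointer}, and a bit called its \emph{flag}.
There are $2^{O(\log^2X)}$ names, so we can encode them as distinct strings
$\nu[1],\dots,\nu[X]$ of bits, with the flag as first bit. For a tag $\sigma$, a
position $\pi$ and a name $\nu$, the \emph{word} $W=W(\sigma,\pi,\nu)$ assigns a
name to each position by
\[
W_\pi=\nu,\qquad W_a=(\sigma,\pi,\nu[\gamma(a)])\quad\mbox{for }a\ne\pi.
\]
Thus the other entries spell out the entry at $\pi$ many times. For
$\sigma=(i,j)\in[m]\times[U]$ let $W^{i,j}=W(\sigma,0,(\sigma,0,0))$.

\paragraph{Hubs.}
A hub is given by a quadruple (slice, offset, position, name). It also has a
color and a list. There are two kinds.
\begin{itemize}
\item Every quadruple whose name has a site as its tag is a hub. Its list is
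  that site, and its color is $1$.
\item The terminal $\tau$ of block $(i,u,j)$ with slice $i'$ and position $a$ is
  the hub $(i',u,a,W^{i,j}_a)$. Its list is $((\tau,\Delta))$, and its color
  is $i$.
\end{itemize}
A hub \emph{lists} a block if its list contains a terminal of that block. A
\emph{lock} is a set of $q$ hubs of the form $\{(i,u,a,W_a):a\in\mathbb F_p^2\}$
for a word $W$. The terminals of one block and one slice form a lock. For every
hub $h=(i,u,\pi,\nu)$ and every site $\sigma$, the word $W(\sigma,\pi,\nu)$
gives a lock $L(h,\sigma)$ that contains $h$ and whose other hubs all have
list $\sigma$.

\paragraph{Tests.}
An \emph{atom at position $a$} is a tuple $(a,\pi,c,v)$ with a position $\pi$,
$c\in[X]$ and $v\in\{0,1\}$. It \emph{holds} for a name $\nu$ if $\nu$ has
pointer $\pi$ and $\nu[c]=v$. A \emph{test} is an ordered triple of atoms. It is
\emph{impossible} if there is no word $W$ such that each of the three atoms
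holds for the entry of $W$ at its position. A hub at position $a$
\begin{itemize}
\item \emph{refutes} a test if the test has an atom at $a$ that does not hold
  for the name of the hub;
\item \emph{requires} a test if the test is impossible and its atoms are at
  positions in $a+Z$.
\end{itemize}
Exactly $X$ atoms at a given position hold for a given name. Hence all hubs
refute equally many tests.

\begin{lemma}
\label{lem:lock}
Let $a$ be a position.
\begin{enumerate}
\item[(a)] A test required by the hub at position $a$ of a lock is refuted by a
  hub of this lock with position in $a+Z$.
\item[(b)] For each $b\in a+Z$, the hubs at position $a$ require a test that
  only hubs at position $b$ refute.
\item[(c)] Let $W$ be a word, $\nu'\ne W_a$ a name, and $B$ a set of at most $k$
  positions. There are $b,b'\in(a+Q)\setminus B$ and an impossible test whose
  atoms are at $a,b,b'$ and hold for $\nu',W_b,W_{b'}$, respectively.
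\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate. For (b) take three atoms at $b$ of which two contradict
each other.

For (c) let $W=W(\sigma,\pi,\nu)$ and choose $c$ with $\nu'[c]\ne W_a[c]$. The
atom at $a$ records the pointer and bit $c$ of $\nu'$. We choose distinct
$b,b'\in(a+Q)\setminus(B\cup\{\pi\})$ from a common group, which is possible for
every group. Their atoms will have pointer $\pi$. A word that satisfies both is
therefore of the form $W(\cdot,\pi,\cdot)$.

If $a\ne\pi$, take $b,b'$ from group $\gamma(a)$ and let their atoms record bit
$c$ of $W_b=W_{b'}=W_a$. A word of the above form has equal entries at $a$ and
$b$. If $a=\pi$, take $b,b'$ from group $c$ and let their atoms record the flag
$\nu[c]$. In both cases, a word that satisfies the atoms at $b$ and $b'$ has an
entry at $a$ with bit $c$ equal to $W_a[c]$. So it violates the atom at $a$.
\end{proof}

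\subsection{The Network}

There are $(2q^2X)^3\le2^{15}X^{39}$ tests. We assign to the tests $r$ disjoint
sets $P_r\subset P$ of a common size $z\ge U/X^{40}$. For a hub $h$ and an
offset $g$ let
\[
\varepsilon(h,g)=
\begin{cases}
-1&\mbox{if $g\in P_r$ and $h$ refutes $r$,}\\
+1&\mbox{if $g\in P_r$ and $h$ requires $r$ but does not refute it,}\\
0&\mbox{otherwise.}
\end{cases}
\]
We now fix the intended distance $\delta(h,\tau)$ between a hub $h$ with offset
$u$ and a terminal $\tau$ with offset $u+g$. If the slice of each of them equals
the color of the other, then
\[
\delta(h,\tau)=\Delta-1+\varepsilon(h,g)+\varepsilon(\tau,-g).
\]
Otherwise $\delta(h,\tau)=\Delta$. By (S) at most one $\varepsilon$-term is
non-zero, so $\Delta-2\le\delta(h,\tau)\le\Delta$. On pairs of terminals
$\delta$ is symmetric.

\paragraph{Gadgets.}
A \emph{gadget} is given by a lock and a \emph{shift} $\xi_i\in\mathbb F_p^2$
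for each slice $i$. It has $q$ clients $x_v$, $v\in\mathbb F_p^2$, which belong
to no other gadget. Client $x_v$ buys edges to the $d$ clients $x_{v+g}$ with
$g\in Q$, and for each $i$ to the hub at position $v+\xi_i$ of the lock of slice
$i$. We call $v+\xi_i$ his position in slice $i$. Each hub of a gadget is
adjacent to exactly one of its clients. All edges of $G$ arise in this way.

\paragraph{Heavy gadgets.}
Every block gets $M=\lfloor\alpha/(X^5U^2q)\rfloor$ gadgets, whose locks
consist of the terminals of the block. Their $Mq$ clients are the \emph{heavy
clients} of the block.

\paragraph{Links.}
For every hub $h$ and every terminal $\tau\ne h$ we build a route of length
$\delta=\delta(h,\tau)$. Let $\sigma$ be the list of $h$. For
$2\le t\le\delta-2$ we obtain $\sigma_t$ from $\sigma$ as follows. Subtract $t$
from all charges, delete the entries whose charge is no longer positive, and
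append $(\tau,\Delta-\delta+t)$.

\begin{lemma}
Each $\sigma_t$ is a site.
\end{lemma}

\begin{proof}
All charges lie in $[1,\Delta-2]$. Suppose $r$ old entries survive. If $r\le1$,
the weighted sum is at most $2\Delta$. If $r\ge2$, then
$\omega_1+\dots+\omega_r=2\omega_{r+1}$. The weights are non-decreasing, so the
deletions do not increase the weighted sum. The subtraction decreases it by
$2t\omega_{r+1}$, and the new entry adds at most
$(t+2)\omega_{r+1}\le2t\omega_{r+1}$.
\end{proof}

Choose times $0=t_0<t_1<\dots<t_J=\delta$ with all gaps equal to $2$ or $3$, the
first and last being $2$. This is possible as $\delta\ge6$. Let $h_0=h$ and
$h_J=\tau$. For $0<j<J$ choose a hub $h_j$ with list $\sigma_{t_j}$, such that
consecutive hubs of the route are in different slices.

For $0\le j<J$ let $t$ be the integer in $[2,\delta-2]$ closest to $t_j+1$. It
is within $2$ of both $t_j$ and $t_{j+1}$. We create $k+1$ gadgets, called
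\emph{links}, with the locks $L(h_j,\sigma_t)$ and $L(h_{j+1},\sigma_t)$ in the
slices of $h_j$ and $h_{j+1}$. In the other slices they use any locks all of
whose hubs have list $\sigma_t$. The shifts must be such that $h_j$ and
$h_{j+1}$ are adjacent to the same client if $t_{j+1}-t_j=2$, and to two
adjacent clients otherwise.

\paragraph{Size and shifts.}
The number of hubs and link clients is $X^{O(\log\Delta)}$. By (\ref{eq:alpha})
it is at most $Mq$ if $C$ is large. So $mU^3Mq\le N\le(mU^3+1)Mq$, which gives
$\alpha\le N\le4X^{104}\alpha<\alpha^2$.

\begin{lemma}
\label{lem:shift}
The shifts can be chosen such that any two clients have the same position in at
most $7m/q$ slices.
\end{lemma}

\begin{proof}
Clients of the same gadget never agree. Choose all shifts independently and
uniformly. Two clients of different gadgets agree in $m/q$ slices in
expectation. By the Chernoff bound they agree in $6m/q$ or more with probability
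at most $2^{-6m/q}$. There are at most $\alpha^4\le2^{4X}$ pairs and $m/q>X$, so
some choice avoids all these events. Now correct one shift in each link to meet
its constraint. This adds at most two agreements to each pair.
\end{proof}

This completes the definition of $G$. The routes show
$\dist(h,\tau)\le\delta(h,\tau)$, so $G$ has diameter at most $2\Delta+2$.
Moreover, $G$ stays connected if any $k$ players remove all their edges. Each
step of each route keeps an intact link, and each of these players who is a
client receives an edge from one of the other clients, as $d>k$.

\subsection{Distances}

The routes share many hubs. We show that this creates few shortcuts.

\begin{lemma}
\label{lem:dist}
If a hub $h$ does not list the block of a terminal $\tau'$, then
$\dist(h,\tau')=\delta(h,\tau')$.
\end{lemma}

\begin{proof}
Fix $\tau'$. For a terminal $\tau$ let $\rho(\tau)$ be $0$ if $\tau=\tau'$, $2$
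if $\tau$ is another terminal of the same block, and $\infty$ otherwise. For a
hub $h$ with list $\sigma$ define
\[
\varphi(\sigma)=\min\Big\{\Delta,\min_{(\tau,b)\in\sigma}
\big(\Delta-b+\rho(\tau)\big)\Big\},\qquad
f(h)=\min\{\delta(h,\tau'),\varphi(\sigma)\}.
\]
Then $f(\tau')=0$, and $f(h)=\delta(h,\tau')$ if $h$ does not list the block of
$\tau'$. It suffices to show that the difference of $f$ between two hubs is at
most the length of any path between them. By cutting the path at its hubs, we
may assume that all its inner vertices are clients of one gadget. In particular,
it has length at least $2$.

On the hubs of a heavy gadget, $f$ takes values in $\{0,2\}$ or in
$[\Delta-2,\Delta]$, depending on the block. So consider a link on the route
from a hub $h$ with list $\sigma$ to a terminal $\tau$. With
$\delta=\delta(h,\tau)$ let
\[
\varphi_t=\min\{\Delta,\ \varphi(\sigma)+t,\ \delta-t+\rho(\tau)\}
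\qquad(0\le t\le\delta).
\]
We claim that each hub $h'$ used by the route for time $t$ satisfies
\begin{equation}
\label{eq:f}
f(h')=\min\{\delta(h',\tau'),\varphi_t\}.
\end{equation}
For hubs with list $\sigma_t$ this holds as $\varphi(\sigma_t)=\varphi_t$. For
$h'=h$ and $t=0$ it holds as $\delta+\rho(\tau)\ge\delta(h,\tau')$. For
$h'=\tau$ and $t=\delta$ we need $\varphi(\sigma)+\delta\ge\delta(\tau,\tau')$.
This is clear if $\varphi(\sigma)\ge2$. Otherwise $h=\tau'$, and it follows from
the symmetry of $\delta$.

By (\ref{eq:f}), the values of $f$ at hubs with times $t$ and $t'$ differ by at
most $\max\{2,|t-t'|\}$. Within a link this exceeds $2$ only for $h_j$ and
$h_{j+1}$ with $t_{j+1}-t_j=3$. These two hubs have no common neighbor in the
link, so the path has length at least $3$.
\end{proof}

For a hub $h$ and a heavy client $y$ let
\[
\lambda(h,y)=\min_\tau\big(\delta(h,\tau)+d_y(\tau)\big)
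\in\{\Delta-1,\Delta,\Delta+1\}.
\]
Here $\tau$ ranges over the terminals of the block of $y$, and $d_y(\tau)$ is
the length of a shortest path from $\tau$ to $y$ through clients only. Splitting
a path from $h$ to $y$ at its last hub, we get from Lemma~\ref{lem:dist}
\begin{equation}
\label{eq:lambda}
\dist(h,y)\le\lambda(h,y),\quad
\mbox{with equality unless $h$ lists the block of $y$.}
\end{equation}
The hubs of one gadget list at most $3\ell$ blocks in total. Hence every player
has distance at least $\Delta-1$ to the heavy clients of all but $3\ell$ of the
$mU^3$ blocks. This proves Theorem~\ref{theo:constr}(a).

We say that $y$ is \emph{near} $h$ if $\lambda(h,y)=\Delta-1$, and \emph{far}
from $h$ if $\lambda(h,y)=\Delta+1$. The \emph{cell} $(i,u)$ consists of the
heavy clients of the $U$ blocks with color $i$ and offset $u$. The \emph{mass}
of a set of players is its size divided by $UMq$. So a block has mass $1/U$, a
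cell has mass $1$, and a color has mass $U^2$.

\begin{lemma}
\label{lem:near}
Let $h$ be a hub with slice $i$ and offset $u$.
\begin{enumerate}
\item[(a)] Heavy clients of colors other than $i$ are far from $h$. A client in
  cell $(i,u+g)$ is far from $h$ if and only if $\varepsilon(h,g)=1$.
\item[(b)] If $\varepsilon(h,g)=-1$, all of cell $(i,u+g)$ is near $h$. All
  other clients near $h$ lie in cells $(i,u+g)$ with $g\in-P$.
\item[(c)] The clients near $h$ have a mass $w_i\le2U$ that depends only on $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Terminals of other colors have $\delta(h,\cdot)=\Delta$. Let $y$ be in cell
$(i,u+g)$, and let $\tau$ be his hub in the slice given by the color of $h$.

If $\varepsilon(h,g)=1$, all terminals of his block have
$\delta(h,\cdot)=\Delta$, so $y$ is far. Otherwise
$\delta(h,\tau)\le\Delta-1$, unless $\varepsilon(\tau,-g)=1$. In the latter case
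Lemma~\ref{lem:lock}(a) gives a terminal $\tau'$ in the lock of $\tau$ with
$\varepsilon(\tau',-g)=-1$ that is adjacent to a neighbor of $y$. In both cases
$\lambda(h,y)\le\Delta$. This proves (a).

The client $y$ is near $h$ if and only if $\delta(h,\tau)=\Delta-2$, that is, if
$\varepsilon(h,g)=-1$ or $\varepsilon(\tau,-g)=-1$. This proves (b), and the two
cases are disjoint by (S). The first contributes mass $z$ for each test that $h$
refutes, and this total is the same for all hubs. In each gadget every position
of a slice is taken by exactly one client. So the second case contributes
$\sum_r\sum_{j\in[U]}z\,n_{i,j,r}/(Uq)$, where $n_{i,j,r}$ is the number of hubs
that refute $r$ in a lock with word $W^{i,j}$. This depends only on $i$.
Finally, $w_i\le2|P|\le2U$ by (b).
\end{proof}

Let $x$ be any client and $y$ a heavy client of color $i$. If $y$ is far from
the hub of $x$ in slice $i$, then by Lemmas~\ref{lem:near} and
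\ref{lem:lock}(a) he is near a hub of a neighbor of $x$. Therefore
\begin{equation}
\label{eq:old}
\dist(x,y)\le\Delta+1,\quad\mbox{and $\dist(x,y)\le\Delta$ if $y$ is near a hub
adjacent to $x$.}
\end{equation}

\subsection{Stability}

Consider a state as in Theorem~\ref{theo:constr}(b) and a deviation of a
coalition $K$, $|K|\le k$, that does not increase the sum of the costs in $K$.
We show that the graph and the number of purchased edges are unchanged. Then the
sum of the costs is unchanged as well, which proves the theorem.

Let $K_0$ be the set of clients in $K$ and $\kappa=|K_0|$. Before the deviation
$K$ makes $\kappa(m+d)$ purchases. Let $e$ be their number afterwards. From now
on adjacency refers to the new graph, and $\dist'$ denotes the new distances. We
divide all costs by $UMq$, so an edge has price
\[
\ba=\alpha/(UMq)\in[X^5U,2X^5U].
\]
For a player $x$ in a copy of $G$, the hubs and clients considered for $x$ are
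always those of his own copy. For a heavy client $y$ let
$\lambda'(x,y)=\min_h(\dist'(x,h)+\lambda(h,y))$. A client $x$ \emph{misses} $y$
if $\lambda'(x,y)\ge\Delta+2$. This is the case if $y$ is far from all hubs
adjacent to $x$ and near no hub at distance $2$ from $x$.

Let $\Loss$ be the mass missed by $x$, summed over $x\in K_0$. Let $\Gain$ be
the sum of $w_i$ over all pairs of a player $x\in K$ and an adjacent hub of his
copy, where $i$ is the slice of the hub. Let $w=\sum_iw_i$.

\begin{lemma}
\label{lem:account}
It holds that
\begin{equation}
\label{eq:account}
\ba e-\Gain+\Loss\le\ba\kappa(m+d)-\kappa w+(k+e)X^{-55}.
\end{equation}
\end{lemma}

\begin{proof}
Let $Y_0$ consist of $K$ and the endpoints of its $e$ purchases, so
$|Y_0|\le k+e$. Form $Y$ by adding all clients and hubs of the gadgets that have
a client in $Y_0$. A heavy client is \emph{exceptional} if his block is listed
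by a hub of his copy that lies in $Y$. Any other player is exceptional if his
old component meets $Y_0$. All players in $Y$ are exceptional, and the
exceptional players have mass at most $(3\ell+1)(k+e)/U$.

Let $x\in K$ and let $y$ not be exceptional. If $x$ and $y$ are disconnected
after the deviation, they were so before, because each copy stays connected.
Otherwise $y$ is heavy. Let $h$ be the last vertex in $Y$ on a shortest new path
from $x$ to $y$. The rest of the path uses old edges only. All old neighbors of
a client in $Y$ lie in $Y$, so $h$ is a hub in the copy of $y$. By
(\ref{eq:lambda}),
\[
\dist'(x,y)\ge\dist'(x,h)+\lambda(h,y).
\]
If $x$ is not in the copy of $y$, this is at least $\Delta\ge\beta$. If he is,
it is at least $\lambda'(x,y)$. In that case let $n_{xy}$ be the number of hubs
adjacent to $x$ that $y$ is near. By (\ref{eq:lambda}) and (\ref{eq:old}), the
difference $\dist'(x,y)-\dist(x,y)$ is at least
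\begin{itemize}
\item $-n_{xy}$, if $y$ is heavy and $x$ is a hub of the same copy;
\item $\mathbf 1[\mbox{$y$ is near an old hub of $x$}]-n_{xy}
  +\mathbf 1[\mbox{$x$ misses $y$}]$, if $y$ is heavy and $x$ is a client of the
  same copy;
\item $0$ in all other cases.
\end{itemize}
These expressions are at most $2$, and all old distances and penalties are at
most $2\Delta+2$. So for exceptional $y$ the same bounds hold up to an error of
$3\Delta$. We sum over all $x\in K$ and all $y$ and use
Lemma~\ref{lem:near}(c). The total error is at most
$3\Delta k(3\ell+1)(k+e)/U\le(k+e)X^{-55}$.
\end{proof}

\begin{lemma}
\label{lem:slices}
The last term of (\ref{eq:account}) is less than $1$, and every $x\in K_0$ is
adjacent to a hub of each slice.
\end{lemma}

\begin{proof}
Hubs outside $K$ buy nothing, so every edge counted in $\Gain$ is bought by $K$.
It is counted at most twice, hence $\Gain\le4Ue$. Now (\ref{eq:account}) gives
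$e\le2km\le2X^{52}$, which proves the first claim. It also gives
$\Loss\le\ba k(m+d)+1\le3X^{57}U$.

Suppose $x$ is adjacent to no hub of slice $i$. A hub of this slice at distance
$2$ is an endpoint of a purchase of $K$, or it is the old hub of one of the at
most $d+e$ clients outside $K$ adjacent to $x$. So there are at most
$3e+d\le7X^{52}$ such hubs. By Lemma~\ref{lem:near}, $x$ misses a mass of at
least $U^2-14X^{52}U>3X^{57}U$ in color $i$, a contradiction.
\end{proof}

For each $x\in K_0$ and each slice $i$ select one purchase that joins $x$ to a
hub $h_i(x)$ of slice $i$. For a client $x\notin K$ let $h_i(x)$ be his old hub.
We call the other $e'=e-\kappa m$ purchases of $K$ \emph{spare}. As
$\Gain\le\kappa w+4Ue'$, inequality (\ref{eq:account}) yields
\[
(\ba-4U)e'+\Loss<\ba\kappa d+1.
\]
Since $\kappa d\le2X^4$, we have $\ba>4U(\kappa d+1)+1$. Hence
\begin{equation}
\label{eq:spare}
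e'\le\kappa d\qquad\mbox{and}\qquad\Loss\le5X^9U.
\end{equation}
In particular, each $x\in K_0$ is adjacent to at most $d+e'\le3X^4$ clients.

A slice $i$ is \emph{clean} if no spare purchase is incident to a hub of slice
$i$ in any copy, and color $i$ contributes less than $z/2$ to $\Loss$. By
(\ref{eq:spare}) at most $4X^4+10X^{49}\le m/2$ slices are not clean.

\begin{lemma}
\label{lem:clean}
Let $i$ be clean and $x\in K_0$. Every test required by $h_i(x)$ is refuted by a
hub $h_i(x')$ with the same offset as $h_i(x)$, where $x'$ is $x$ or a client
adjacent to $x$.
\end{lemma}

\begin{proof}
Suppose a test $r$ violates this, and let $u$ be the offset of $h_i(x)$. The $z$
cells $(i,u+g)$ with $g\in P_r$ are far from all hubs adjacent to $x$. The slice
is clean, so each of its hubs at distance $2$ is $h_i(x')$ for an adjacent
client $x'$. Let $u'$ be its offset. By Lemma~\ref{lem:near}(b), one of our
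cells can contain a client near $h_i(x')$ only if $u+g\in u'-P$, or if $u'\ne u$
and $u+g\in u'+P$. By (S) this applies to at most three cells. So $x$ misses a
mass of at least $z-9X^4\ge z/2$ in color $i$, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:position}
In a clean slice $i$, the hub $h_i(x)$ has the old position of $x$ for every
$x\in K_0$.
\end{lemma}

\begin{proof}
Let $a$ be the old position of $x$ and $a'$ the position of $h_i(x)$. By
Lemmas~\ref{lem:lock}(b) and \ref{lem:clean}, each of the $2d$ positions in
$a'\pm Q$ is the position of $h_i(x')$ for an adjacent client $x'$. Choosing one
such client per position, for each $x\in K_0$, gives $2d\kappa$ ordered pairs
$(x,x')$.

A spare purchase serves two pairs only if both endpoints are in $K_0$. So the
spare purchases account for at most $\kappa d+k^2/2$ pairs. In each other pair,
$x'\notin K$ buys an edge to $x$ and thus has a position in $a-Q$. There are at
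most $d$ such pairs for each $x$, and by (S) at most three if $a'\ne a$. Hence,
if some position has changed,
\[
2d\kappa\le\kappa d+k^2/2+(\kappa-1)d+3.
\]
This contradicts $d\ge X^3-1$ and $k\le X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:constr}(b)]
Let $x\in K_0$, and let $x'$ be a client who was his neighbor before the
deviation. By Lemmas~\ref{lem:lock}(b), \ref{lem:clean} and
\ref{lem:position}, in each clean slice some client now adjacent to $x$ has the
same old position as $x'$. By Lemma~\ref{lem:shift}, neighbors other than $x'$
can achieve this in at most $3X^4\cdot7m/q<m/2$ slices. So $x'$ is still
adjacent to $x$.

In particular, the $\kappa d$ edges between clients that $K$ bought before are
still present, and no player outside $K$ buys them. By (\ref{eq:spare}) they
are exactly the spare purchases. Thus the edges between clients are unchanged,
$e=\kappa(m+d)$, and $\Gain=\kappa w$. Now (\ref{eq:account}) gives $\Loss<1$.
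So all slices are clean, and all positions are unchanged.

It remains to compare the offset and the name of $h_i(x)$ with the old ones. The
client $x$ and his neighboring clients have pairwise different positions. At
least one of these neighbors is outside $K$. Apply Lemma~\ref{lem:clean} to the
test of Lemma~\ref{lem:lock}(b) for his position. It shows that $h_i(x)$ has the
offset of the old lock. Suppose the name has changed. Apply
Lemma~\ref{lem:lock}(c) to the word of the old lock, with $B$ the positions of
the members of $K$ in the gadget. The resulting test is required by $h_i(x)$,
but neither $h_i(x)$ nor the hub $h_i(x')$ of a neighbor refutes it. This
contradicts Lemma~\ref{lem:clean}. Hence $h_i(x)$ is the old hub of $x$, and the
graph is unchanged.
\end{proof}

\section{Price of Anarchy}
\label{sect:PoA}

In this section the price of anarchy is the supremum of the ratio between the
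social cost of a $k$-SE and the optimum. It is taken over all games with at most
$n$ players, all edge prices and, for the PCG, all penalties.

\begin{theorem}
\label{theo:PoA}
Let $n\ge2$ and $1\le k\le n$.
\begin{enumerate}
\item[(1)] For the $k$-SE of the NCG, and for the non-empty $k$-SE of the PCG,
  the price of anarchy is $O(4^{\Lambda(n,k)})$ and
  $\Omega(2^{\Lambda(n,k)/(2C)})$.
\item[(2)] For all $k$-SE of the PCG the price of anarchy is $\Theta(n/k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the lower bound in (1) we may assume $\Lambda(n,k)\ge2C$. Apply
Theorem~\ref{theo:constr} with $\alpha=\sqrt n$, so that
$\Lambda(\alpha,k)\ge\Lambda(n,k)/2$. Use $G$ in the NCG, and $G$ with one
isolated player and $\beta=\Delta$ in the PCG. The social cost is
$\Omega(\Delta N^2)$, while a star costs $O(N^2)$ because $\alpha\le N$.

For the upper bounds consider a game with $n'\le n$ players and let
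$R=4^{\Lambda(n,k)}$. Note that $\Lambda(2n,k)\le\Lambda(n,k)+1$. Every state
has at least $n'/4$ edges or at least $n'/2$ isolated players, so the optimum is
\begin{equation}
\label{eq:opt}
\Omega\big(\min\{\alpha n'+n'^2,\ \beta n'^2\}\big).
\end{equation}
In a $k$-SE, the cost inside a component with $N$ players is
$O(R)(\alpha N+N^2)$. For $\alpha>2N$ this follows from (F2), and for
$2\le\alpha\le2N$ from (F3) and Lemma~\ref{lem:upper}. For $\alpha<2$ the
diameter is at most $2$, and (F3) applies again. If the state is non-empty and
disconnected, then $\beta\le3$ or $2<\alpha\le2n$, so $\beta=O(R)$ by
Theorem~\ref{theo:main}. Thus every non-empty $k$-SE costs
$O(R)(\alpha n'+n'^2)$. It also has $\alpha\le2\beta n'$, because for
$\alpha>2n'$ its components are trees, and removing an edge costs its buyer at
most $\beta n'$. So (\ref{eq:opt}) is $\Omega(\alpha n'+n'^2)$, which proves (1).

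For (2) observe that $R=O(n/k)$. Indeed, $R\le16$ for $k\ge\sqrt n$, and
$R=O(\sqrt n)$ always. If the empty state is a $k$-SE, then $j=\min\{k,n'-1\}$
players do not profit from each buying an edge to the same further player. So
$\beta\le2+\alpha/j$, and by (\ref{eq:opt}) the ratio is $O(n'/j)=O(n/k)$.

Finally, let $\beta=n$ and $\alpha=kn$. If a coalition buys $e$ edges in the
empty state, each member reaches at most $e$ players. Together they save at most
$k\beta e=\alpha e$, so the empty state is a $k$-SE. Its cost is at least
$n/(k+2)$ times that of a star.
\end{proof}

\section{Strong Equilibria}
\label{sect:SE}

For unrestricted coalitions a direct argument gives a small constant. It
combines the copying deviation of~\cite{Brandes08} with the deviation to a star
used in~\cite{Andelman09}.

\begin{theorem}
\label{theo:SE}
For $\beta\ge4$ every SE is connected or empty. For $\beta>3$ no non-empty SE
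has an isolated player.
\end{theorem}

\begin{proof}
Suppose a SE has a component $H$ with $N>1$ players and another component $H'$
with $N'$ players. The buyers in $H$ do not all profit from jointly removing all
edges. So some $v\in H$ with $s_v\ne\emptyset$ satisfies
\begin{equation}
\label{eq:dissolve}
\alpha|s_v|+D(v)\le\beta(N-1).
\end{equation}
We claim that some $u\in H'$ satisfies
\begin{equation}
\label{eq:good}
N'+D(u)+2<\beta N'.
\end{equation}
For $N'=1$ this means $\beta>3$. Let $N'>1$ and $\beta\ge4$, and let $u$
minimize $D$ in $H'$. Applying (\ref{eq:dissolve}) to $H'$ gives
$D(u)\le\beta(N'-1)-\alpha$. All players of $H'$ but one could replace their
strategies by a single edge to the remaining player, so $D(u)\le\alpha+2N'-3$.
Adding the two bounds gives
$N'+D(u)+2\le(\beta/2+2)N'-(\beta-1)/2<\beta N'$.

Now $u$ additionally buys edges to $s_v$, and every player who buys an edge to
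$v$ redirects it to $u$. Then $u$ is adjacent to all old neighbors of $v$. His
cost for $H$ drops from $\beta N$ to at most $\alpha|s_v|+D(v)+2<\beta N$. For a
redirecting player the distance to $v$ rises from $1$ to at most $3$, and no
other distance in $H$ rises. His cost for $H'$ changes from $\beta N'$ to at
most $N'+D(u)$. By (\ref{eq:good}) he profits as well, a contradiction.
\end{proof}

\section{Conclusions}
\label{sect:conclude}

A constant penalty rules out non-empty disconnected equilibria exactly when
coalitions of polynomial size can form. The same amount of coordination is
necessary and sufficient for a constant price of anarchy in the NCG. To overcome
the inefficiency of the empty network in the PCG, coalitions of linear size are
needed.

Our bounds leave open the constant in the exponent of the threshold, and we do
not know the smallest constant for strong equilibria. The networks of
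Theorem~\ref{theo:constr} are extremely large even for small penalties. It would
be interesting to find a non-empty disconnected Nash equilibrium of moderate
size for some $\beta>3$.

\begin{thebibliography}{99}

\bibitem{Albers06}
S.~Albers, S.~Eilts, E.~Even-Dar, Y.~Mansour, and L.~Roditty.
On Nash equilibria for a network creation game.
In \emph{Proc.\ 17th SODA}, pages 89--98, 2006.

\bibitem{Alimi26}
M.~Alimi, D.~Bil\`o, H.~Gawendowicz, and P.~Lenzner.
The price of anarchy of the sum network creation game is not constant.
arXiv:2612.27395, 2026.

\bibitem{Andelman09}
N.~Andelman, M.~Feldman, and Y.~Mansour.
Strong price of anarchy.
\emph{Games and Economic Behavior}, 65:289--317, 2009.

\bibitem{Brandes08}
U.~Brandes, M.~Hoefer, and B.~Nick.
Network creation games with disconnected equilibria.
In \emph{Proc.\ 4th WINE}, pages 394--401, 2008. Full version arXiv:0805.4323.

\bibitem{Demaine12}
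E.~D. Demaine, M.~Hajiaghayi, H.~Mahini, and M.~Zadimoghaddam.
The price of anarchy in network creation games.
\emph{ACM Transactions on Algorithms}, 8(2), Article 13, 2012.

\bibitem{Dippel24}
J.~Dippel and A.~Vetta.
One $n$ remains to settle the tree conjecture.
In \emph{Proc.\ 41st STACS}, 2024. arXiv:2310.08663.

\bibitem{Fabri03}
A.~Fabrikant, A.~Luthra, E.~Maneva, C.~H. Papadimitriou, and S.~Shenker.
On a network creation game.
In \emph{Proc.\ 22nd PODC}, pages 347--351, 2003.

\bibitem{Friedrich23}
T.~Friedrich, H.~Gawendowicz, P.~Lenzner, and A.~Zahn.
The impact of cooperation in bilateral network creation.
In \emph{Proc.\ PODC}, 2023.

\bibitem{Janus17}
T.~Janus and B.~de~Keijzer.
On strong equilibria and improvement dynamics in network creation games.
In \emph{Proc.\ WINE}, 2017. arXiv:1711.03466.

\bibitem{Lavrov17}
M.~Lavrov, P.-S. Loh, and A.~Messegu\'e.
Distance-uniform graphs with large diameter.
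arXiv:1703.01477, 2017.

\bibitem{Schlegel26}
C.~Schlegel.
The price of anarchy in the max-distance network creation game is not constant.
arXiv:2609.17395, 2026.

\end{thebibliography}

\end{document}
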